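# Which unrestricted Douglas–Rachford algorithms solve every consistent convex feasibility problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unrestricted Douglas–Rachford (DR) algorithm of Barshad, Gibali and Reich composes $r$ reflections per step, in an order prescribed by a control sequence. It is known to solve convex feasibility problems whose solution set has an interior point. We ask which controls make every such assumption unnecessary. For $m$ sets, the control $\lfloor n\alpha\rfloor \bmod m$ does so for all $r$ if and only if $\alpha$ is irrational, whereas the cyclic control $\alpha=1$ fails whenever $m,r\ge3$. For irrational $\alpha$ we also obtain an error bound and linear convergence under regularity. We then characterize the successful quasi-periodic controls by a semidefinite system, and show that this cannot be simplified: for each $r\ge3$, recognizing the failing periodic controls is polynomial-time equivalent to semidefinite feasibility.

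## 1. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $\mathbb N=\{0,1,\dots\}$. For a nonempty, closed and convex set $K\subset\mathcal H$, we write $P_K$ for the metric projection, $R_K:=2P_K-Id$ for the reflection and $d(\cdot,K)$ for the distance function. The following facts can be found in [4].

The reflection $R_K$ is nonexpansive and its fixed point set is $K$. A point $p\in K$ equals $P_Kx$ if and only if
$$\langle x-p,z-p\rangle\le0\quad\text{for all }z\in K.\tag{1}$$
Consequently,
$$\|z-P_Kx\|^2+\|x-P_Kx\|^2\le\|x-z\|^2\quad\text{for all }z\in K.\tag{2}$$
If $T=\frac12(Id+R)$ with $R$ nonexpansive, then $Id-T$ is nonexpansive and
$$\|Tx-z\|^2+\|x-Tx\|^2\le\|x-z\|^2\quad\text{for all }z\in\operatorname{Fix}(T).\tag{3}$$

Let $m\ge2$ and $I:=\{1,\dots,m\}$. By a *family* we mean nonempty, closed and convex sets $\{C_i\}_{i\in I}$. We put $C:=\bigcap_iC_i$, $P_i:=P_{C_i}$ and $R_i:=R_{C_i}$, and denote by $Y$ the closed affine hull of $\bigcup_iC_i$. The points $P_ix$ are the *shadows* of $x$.

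A family is *consistent* if $C\neq\emptyset$. A consistent family is *boundedly linearly regular* if, on each bounded set, $d(\cdot,C)$ is at most a constant multiple of $\max_id(\cdot,C_i)$.

For a word $w=i_1\cdots i_k$ with letters in $I$, set $|w|:=k$ and $R_w:=R_{i_k}\cdots R_{i_1}$. Thus words act from left to right, and the empty word $\varnothing$ acts as $Id$.

The *semidefinite feasibility problem* asks, for symmetric integer matrices $A_1,\dots,A_k$ of order $\nu$ and integers $\beta_1,\dots,\beta_k$, whether some $X\succeq0$ satisfies $\operatorname{tr}(A_lX)=\beta_l$ for all $l$. Linear inequalities can be included by means of slack variables.

**Theorem 1.1.** *If such a system is feasible and its coefficients have at most $\lambda$ bits, then it has a solution with $\log\|X\|\le\lambda\,\nu^{O(\nu^2)}$.*

*Proof.* See [12]. ∎

## 2. Introduction

The convex feasibility problem is to find a point of $C$. Given a *control* $f:\mathbb N\to I$ and an integer $r\ge2$, cut $f$ into the overlapping *blocks*
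$$w_n:=f\big((r-1)n\big)\,f\big((r-1)n+1\big)\cdots f\big((r-1)(n+1)\big).$$
The unrestricted DR algorithm of Barshad, Gibali and Reich [3] is the iteration
$$x_{n+1}:=S_nx_n,\qquad S_n:=\tfrac12(Id+R_{w_n}).\tag{4}$$
Let $W$ be the set of all blocks, and let
$$F:=\bigcap_{n}\operatorname{Fix}(S_n)=\bigcap_{w\in W}\operatorname{Fix}(R_w).$$
We call $(f,r)$ *admissible* if the sequence of blocks is quasi-periodic, that is, if there is an $M$ such that any $M$ consecutive blocks exhaust $W$. A periodic control is admissible for every $r$.

**Theorem 2.1.** *If $(f,r)$ is admissible and the family is consistent, then the sequence (4) converges weakly to a point $x_*\in F$.*

*Proof.* Apply Theorem 3.2(i) of [3] to the sets which $f$ uses. ∎

To conclude that $x_*\in C$, it is assumed in [3] that $C$ has an interior point. The same assumption is made by Censor and Mansour [8], who introduced the $r$-set DR operator, and by Aragón Artacho, Censor and Gibali [2], who studied the cyclic control. It excludes every problem with a nontrivial linear equality constraint, and Remark 3.13 of [2] suggests that it is too restrictive. It cannot simply be deleted, because a single 3-set DR operator already fails for three lines in the plane [1].

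Two cases in which no interior point is needed are known. For $r=2$ and the cyclic control, Borwein and Tam [6, 7] proved that all shadows of $x_*$ coincide, and hence lie in $C$. Linear rates for such two-set schemes are given in [9]. For general $r$, Han, Su and Xie [11] treated hyperplanes with independent random blocks.

We place the whole burden on the control, which the framework of [3] leaves free.

**Definition 2.2.** An admissible pair $(f,r)$ is *reliable* if, for every Hilbert space, every consistent family and every $x_0$, at least one shadow of $x_*$ belongs to $C$.

Every point of $F$ is the limit of a constant sequence (4). Reliability therefore means that every point of $F$ has a shadow in $C$. Our question is: *which pairs are reliable, and is there one control which is reliable for all $r$?* To our knowledge, neither part has been considered for $r\ge3$.

Three earlier ideas enter the proofs. Lemma 4.1 is a form of the inequality which Borwein and Tam use for $r=2$ (compare [7, Lemma 2.5]). The criterion in Theorem 3.3 applies the performance estimation method [10, 14], and our contribution there is its converse, Theorem 3.4. Finally, rotations were suggested by the fact that the factors of a given length of a Sturmian word generate a subgroup of finite index in the free group [5]. That fact does not apply here, since reflections in convex sets need not be invertible.

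Section 3 contains the statements, Section 4 the lemmata and Section 5 the remaining proofs.

## 3. Main results

For $\alpha>0$, define the control
$$f_\alpha(n):=1+\big(\lfloor n\alpha\rfloor\bmod m\big).$$
The cyclic control of [2] is $f_1$.

**Theorem 3.1.** *Let $\alpha$ be irrational and let $r\ge2$. Then $(f_\alpha,r)$ is admissible, and the following hold for every consistent family.*

*(i) For every $x_0$, we have $P_1x_*=\dots=P_mx_*\in C$. If $r$ is odd, or if $x_0\in Y$ (for instance, if $x_0\in C_1$), then $x_*\in C$.*

*(ii) If $r$ is odd, then every $x\in\mathcal H$ satisfies*
$$\max_{i\in I}d(x,C_i)\le74\,m^3r^2\,\max_{n\in\mathbb N}\|x-S_nx\|.$$

*(iii) Suppose that the family is boundedly linearly regular. If $r$ is odd, or if $\dim\mathcal H<\infty$ and $x_0\in Y$, then $\|x_n-x_*\|=O(\rho^n)$ for some $\rho\in(0,1)$.*

Aperiodicity is essential here.

**Proposition 3.2.**

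*(i) If $f$ has period $\ell$ and $r\equiv1\pmod{2\ell}$, then $(f,r)$ is not reliable. Hence $(f_\alpha,r)$ is reliable for all $r\ge2$ if and only if $\alpha$ is irrational.*

*(ii) If $m\ge3$, then $(f_1,r)$ is not reliable for any $r\ge3$.*

Now let $(f,r)$ be any admissible pair. Let $U$ consist of $\varnothing$, the letters of $I$, the words of $W$ and all their prefixes. Consider unknown vectors $y_t$ for $t\in U$ and $z_{ij}$ for $i,j\in I$. For each $j\in I$, let $\Lambda_j$ be the list of pairs
$$(0,0),\qquad\Big(y_t,\frac{y_t+y_{tj}}2\Big)\ \ (tj\in U),\qquad\Big(\frac{y_\varnothing+y_i}2,z_{ij}\Big)\ \ (i\in I).$$

**Theorem 3.3.** *An admissible pair is reliable if and only if the following system has no solution in the Euclidean space of dimension $|U|+m^2$:*
$$\begin{aligned}
\langle\xi-\pi,\pi'-\pi\rangle&\le0&&\text{for }(\xi,\pi),(\xi',\pi')\in\Lambda_j,\ j\in I,\\
\|y_w-y_\varnothing\|^2&=0&&\text{for }w\in W,\\
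\textstyle\sum_j\big\|\tfrac12(y_\varnothing+y_i)-z_{ij}\big\|^2&\ge1&&\text{for }i\in I.
\end{aligned}\tag{5}$$

System (5) is linear in the Gram matrix of its unknowns, so it is a semidefinite feasibility problem. Since a control is only a sequence of indices, one might expect a much simpler test. However, controls can express every homogeneous semidefinite system
$$X\succeq0,\qquad\operatorname{tr}(A_lX)=0\quad(l=1,\dots,k).\tag{6}$$

**Theorem 3.4.** *Fix $r\ge3$. From symmetric integer matrices $A_1,\dots,A_k$ one can compute, in polynomial time, a number $m$ and one period of a periodic control $f$ onto $I$ with the following properties.*

*(i) If $X=0$ is the only solution of (6), then for every consistent family and every $x_0$, all shadows of $x_*$ coincide. In particular, $(f,r)$ is reliable.*

*(ii) Otherwise $(f,r)$ is not reliable, and it fails for a family of polyhedral cones.*

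*(iii) In both cases, all shadows of $x_*$ coincide for every consistent family of closed affine subspaces.*

**Corollary 3.5.** *Fix $r\ge3$. The problem of deciding, from one period of a periodic control $f$ onto $I$, whether $(f,r)$ fails to be reliable is equivalent to semidefinite feasibility under polynomial-time many-one reductions.*

**Remark 3.6.**

(a) For $r=2$, every admissible control onto $I$ is reliable, by the argument of Borwein and Tam. Indeed, for $x\in F$ and $ac\in W$, Lemma 4.1 gives
$$\|R_ax-R_cx\|^2+\|x-R_cx\|^2\le\|x-R_ax\|^2.$$
The arcs $a\to c$ form a strongly connected graph, so all the points $R_ix$ coincide. Thus the restriction $r\ge3$ in Theorem 3.4 is necessary.

(b) Theorem 3.1 does not depend on repeating a set within a block. If $1<\alpha\le(m-1)/(r-1)$, then every block consists of $r$ distinct indices.

(c) The proof of Theorem 3.1 applies to every admissible pair whose set of blocks is branching in the sense of Definition 4.2.

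(d) By Theorem 3.4(ii) and (iii), reliability cannot be tested on affine subspaces alone.

## 4. Auxiliary results

Our first lemma replaces the identity $R_K^2=Id$, which holds for affine subspaces.

**Lemma 4.1.** *Let $K$ be nonempty, closed and convex. If $R_Ku=x$, then*
$$\|u-R_Kx\|^2+\|x-R_Kx\|^2\le\|u-x\|^2.\tag{7}$$
*If $R_K^kx=x$ for some $k\ge1$, then $R_K^2x=x$. If this $k$ is odd, then $R_Kx=x$.*

*Proof.* Inequality (7) is (2) with $z=P_Ku=(u+x)/2$. If $R_K^kx=x$, then the sequence $\|R_K^jx-R_K^{j+1}x\|$ is nonincreasing and periodic, hence constant. Applying (7) to the pair $x,R_Kx$ gives $R_K^2x=x$. The last assertion follows. ∎

**Definition 4.2.** A set $W$ of words of length $r$ is *branching* if the following hold, where $a,c,c'$ denote letters and $t$ denotes a word of length $r-1$.

- **(B1)** The directed graph on $I$ with an arc $a\to c$ whenever $at,tc\in W$ for some $t$ is strongly connected.
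- **(B2)** The graph on $I$ with an edge between $c$ and $c'$ whenever $at,tc,tc'\in W$ for some $a$ and $t$ is connected.

**Lemma 4.3.** *If $\alpha$ is irrational and $r\ge2$, then $(f_\alpha,r)$ is admissible and its set of blocks is branching.*

*Proof.* On the circle $\mathbb T:=\mathbb R/m\mathbb Z$, define
$$\kappa(s):=1+(\lfloor s\rfloor\bmod m),\qquad\omega(s):=\kappa(s)\,\kappa(s+\alpha)\cdots\kappa(s+(r-1)\alpha).$$
Then $w_n=\omega(n(r-1)\alpha)$. The circle splits into finitely many half-open arcs on which $\omega$ is constant. Choose $M$ so that the gaps between the first $M$ multiples of $(r-1)\alpha$ are shorter than all these arcs. Any $M$ consecutive multiples form a translate of the first $M$, so they meet every arc. Hence the pair is admissible and $W=\omega(\mathbb T)$.

The words $\omega(s)$ and $\omega(s+\alpha)$ yield the arc $\kappa(s)\to\kappa(s+r\alpha)$. Forward orbits of the rotation by $r\alpha$ are dense, which proves (B1).

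Let $c\in\{1,\dots,m-1\}$ and $s:=c-r\alpha$. None of $s,s+\alpha,\dots,s+(r-1)\alpha$ is an integer. For small $\gamma>0$, we can therefore write $\omega(s-\gamma)=\omega(s)=at$. Then $\omega(s+\alpha-\gamma)=tc$ and $\omega(s+\alpha)=tc'$ with $c'=c+1$. This proves (B2). ∎

**Lemma 4.4.** *Let $W$ be branching and let $x\in\mathcal H$. Set*
$$\varepsilon:=\max_{w\in W}\|x-R_wx\|,\qquad\delta:=\max_{i\in I}d(x,C_i),\qquad\eta:=\sqrt{m\varepsilon(2\delta+\varepsilon)}.$$
*Then, for all $i,j\in I$,*
$$\|R_ix-R_jx\|\le6m\eta\qquad\text{and}\qquad\|R_iR_jx-x\|\le6m\eta.$$

*Proof.* Put $\delta_i:=d(x,C_i)=\frac12\|x-R_ix\|$, and note that $\varepsilon\le\eta$. Let $at,tc\in W$ and $u:=R_tx$. Then $\|R_cu-x\|\le\varepsilon$ and
$$\|u-x\|\le\|R_tx-R_tR_ax\|+\|R_{at}x-x\|\le2\delta_a+\varepsilon.$$
Thus $P_cu=(u+R_cu)/2$ lies within $\delta_a+\varepsilon$ of $x$. By (2),
$$\|P_cu-P_cx\|^2+\delta_c^2\le(\delta_a+\varepsilon)^2.\tag{8}$$
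In particular, $\delta_c\le\delta_a+\varepsilon$ along every arc in (B1), so $\delta\le\delta_i+(m-1)\varepsilon$ for all $i$. Returning to (8), we get
$$\|P_cu-P_cx\|^2\le(\delta+\varepsilon-\delta_c)(\delta+\varepsilon+\delta_c)\le\eta^2.$$
Since $u-R_cx=2(P_cu-P_cx)+(x-R_cu)$, it follows that
$$\|R_tx-R_cx\|\le3\eta,\qquad\|R_c^2x-x\|\le\|R_cx-u\|+\varepsilon\le4\eta.$$

The first estimate gives $\|R_cx-R_{c'}x\|\le6\eta$ along every edge in (B2). Hence $\|R_ix-R_jx\|\le6(m-1)\eta$ for all $i,j$. The second estimate holds for every $c$, because every vertex in (B1) has an incoming arc. Therefore
$$\|R_iR_jx-x\|\le\|R_jx-R_ix\|+\|R_i^2x-x\|\le6m\eta.\qquad∎$$

We now prepare the proof of Theorem 3.4.

**Definition 4.5.** A *diagram* consists of a finite set $V$ of vertices and a finite collection $\{E_b\}_{b\in L}$ of nonempty subsets of $V\times V$. A *realization* is a collection $\{v_a\}_{a\in V}$ of vectors of equal norm in a Hilbert space such that
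$$\langle v_a-v_c,\,v_{a'}+v_{c'}\rangle\le0\quad\text{for all }b\in L\text{ and }(a,c),(a',c')\in E_b.\tag{9}$$

**Lemma 4.6.** *From $A_1,\dots,A_k$ one can compute in polynomial time a diagram, with two distinguished vertices $\mathsf n$ and $\mathsf s$, such that:*

*(i) the sets $\{(a,c)\}$ and $\{(\mathsf n,\mathsf s),(\mathsf s,a)\}$ occur among the $E_b$ for all $a,c\in V$;*

*(ii) if (6) has only the zero solution, then every realization is constant;*

*(iii) otherwise there is a realization by unit vectors of a Euclidean space with $v_{\mathsf s}=-v_{\mathsf n}$.*

*Proof.* Write $D(a,c):=\|v_a-v_c\|^2$. For vectors of equal norm,
$$2\langle v_a-v_c,v_{a'}+v_{c'}\rangle=D(c,a')+D(c,c')-D(a,a')-D(a,c').$$
In particular, a singleton $E_b$ imposes no condition. We use three constructions.

*Angles.* For $\operatorname{Ang}(a,g,c):=\{(a,c),(c,g)\}$, condition (9) is equivalent to
$$D(a,g)+D(g,c)\le D(a,c).$$
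Indeed, the only other inequality in (9), namely $D(c,g)\le D(a,c)+D(a,g)$, follows from this one.

*Copies.* For $\operatorname{Copy}(a,a';g,g'):=\{(a,g),(g,a),(a',g'),(g',a')\}$, condition (9) is equivalent to
$$\langle v_a-v_g,v_{a'}+v_{g'}\rangle=\langle v_{a'}-v_{g'},v_a+v_g\rangle=0.$$
Adding these equations gives $D(a,a')=D(g,g')$. Conversely, both equations hold if $D(a,a')=D(g,g')$ and $v_a,v_{a'}$ are orthogonal to $v_g,v_{g'}$.

*Additions.* Given pairs of vertices $\pi_1,\pi_2,\pi_3$, introduce four new vertices $g_1,\dots,g_4$, indexed modulo 4. Include the four sets $\operatorname{Ang}(g_{j-1},g_j,g_{j+1})$ and the sets
$$\operatorname{Copy}(\pi_1;g_1,g_2),\qquad\operatorname{Copy}(\pi_2;g_2,g_3),\qquad\operatorname{Copy}(\pi_3;g_1,g_3).$$
The sum of the four angle inequalities says that the left-hand side of the identity
$$\sum_jD(g_j,g_{j+1})-D(g_1,g_3)-D(g_2,g_4)=\|v_{g_1}-v_{g_2}+v_{g_3}-v_{g_4}\|^2$$
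is nonpositive. So all four are equalities, and every realization satisfies
$$D(\pi_1)+D(\pi_2)=D(\pi_3).\tag{10}$$
Conversely, suppose that unit vectors satisfy (10). The possibly degenerate rectangle with squared sides $D(\pi_1)$ and $D(\pi_2)$ has diagonal at most 2. Inscribe it in the unit sphere of a new copy of $\mathbb R^3$, orthogonal to all previous vectors. Its corners, taken as the $v_{g_j}$, satisfy the conditions of all seven sets.

*The diagram.* Start with $\mathsf n$, $\mathsf s$ and *basic* vertices $a_i,a_i'$ for $1\le i\le\nu$. The matrix $X_{ij}:=\langle v_{a_i}-v_{a_i'},v_{a_j}-v_{a_j'}\rangle$ is positive semidefinite, and
$$2X_{ij}=D(a_i,a_j')+D(a_i',a_j)-D(a_i,a_j)-D(a_i',a_j').$$
Each equation $2\operatorname{tr}(A_lX)=0$ can thus be written as an equality between two nonnegative integer combinations of squared distances of basic vertices. Let $B$ be the largest sum of coefficients on one side of these equations, or 1 if all coefficients vanish. Append the equation
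$$2B\sum_iD(a_i,a_i')=D(\mathsf n,\mathsf s).\tag{11}$$

Evaluate each side of each equation by doublings and additions, following the binary expansions of the coefficients. Store every intermediate value as the squared distance of a new pair of vertices, and let the pair $(\mathsf n,\mathsf n)$ represent zero. Equality of two sides is expressed by an addition of zero. This gives polynomially many equations of the form (10), and no intermediate value exceeds the side which it serves to compute. Apply the addition construction to each of them. Finally, include $\operatorname{Ang}(\mathsf n,a,\mathsf s)$ for every vertex $a$, and all singletons. Then (i) holds.

In any realization, $X$ solves (6). If this forces $X=0$, then $D(\mathsf n,\mathsf s)=0$ by (11), and $\operatorname{Ang}(\mathsf n,a,\mathsf s)$ gives $v_a=v_{\mathsf n}$ for all $a$. This proves (ii).

For (iii), scale a nonzero solution so that $\operatorname{tr}X=2/B$, and write $X_{ij}=\langle\xi_i,\xi_j\rangle$. Let $h$ be a unit vector orthogonal to all $\xi_i$, and put $\lambda_i:=(1-\|\xi_i\|^2/4)^{1/2}$. Set
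$$v_{\mathsf n}:=h,\qquad v_{\mathsf s}:=-h,\qquad v_{a_i}:=\lambda_ih+\tfrac12\xi_i,\qquad v_{a_i'}:=\lambda_ih-\tfrac12\xi_i.$$
These unit vectors satisfy all our equations, including (11). The squared distance of $v_{a_i}$ and of $v_{a_i'}$ from $h$ is $2-2\lambda_i\le2-2\lambda_i^2\le1/B$. Hence squared distances of basic vertices are at most $4/B$, and all intermediate values lie in $[0,4]$. Represent each of them by a pair of unit vectors, and then adjoin the rectangles. The conditions $\operatorname{Ang}(\mathsf n,a,\mathsf s)$ hold with equality because $v_{\mathsf s}=-v_{\mathsf n}$. ∎

We next turn this diagram into a control. If $r\ge4$, take the alphabet $I:=V\sqcup L\sqcup\{e\}$, where $e$ is a new letter. If $r=3$, take $I:=V\sqcup L$, let $e$ stand for the empty word and put $C_e:=\mathcal H$. Choose $b_*\in L$ with $E_{b_*}=\{(\mathsf n,\mathsf s)\}$. Let $Q$ consist of the words
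$$ee,\quad aa,\quad be,\quad eb\qquad(a\in V,\ b\in L),\tag{12}$$
$$aeea\quad(a\in V),\qquad abec,\quad aebc\quad(b\in L,\ (a,c)\in E_b),\tag{13}$$
$$\mathsf s\,b_*.\tag{14}$$

**Lemma 4.7.** *For fixed $r\ge3$, one can compute in polynomial time a periodic control onto $I$ such that, for every family,*
$$F\subset\bigcap_{w\in Q}\operatorname{Fix}(R_w),$$
*with equality if $C_e=\mathcal H$.*

*Proof.* We first specify $W$. For $r\ge4$, let it consist of the words $e^{r-|w|}w$ and $we^{r-|w|}$ with $w\in Q$. Then $e^r\in W$, and all words of $Q$ have even length. If $x\in F$, Lemma 4.1 therefore gives $R_e^{r-|w|}x=x$, and hence $R_wx=x$, for each $w\in Q$. The converse is immediate when $R_e=Id$.

For $r=3$, let $W$ consist of $bbb$, $baa$ and $aab$ for $a\in V$ and $b\in L$, of $abc$ for $(a,c)\in E_b$, and of $b_*\mathsf sb_*$. By Lemma 4.1, $R_b^3x=x$ is equivalent to $R_bx=x$, and the asserted equality follows.

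Regard each word of $W$ as an arc from its first letter to its last. In both cases this gives a strongly connected graph on $I$. Joining its arcs by shortest paths produces a closed walk of length at most $|I|\,|W|$ which uses all of them. Write the corresponding words in succession, merging the last letter of each with the first letter of the next, and repeat periodically. The resulting control has exactly $W$ as its set of blocks. ∎

## 5. Proofs of the main results

**Proof of Theorem 3.1.** Lemma 4.3 gives admissibility and allows us to use Lemma 4.4, whose notation we keep. Given $x$, choose $j$ with $d(x,C_j)=\delta$ and put $y:=R_jx$. Then
$$\|x-y\|=2\delta,\qquad\|R_ix-y\|\le6m\eta,\qquad\|R_iy-x\|\le6m\eta\quad(i\in I).\tag{15}$$
Since $R_i$ is nonexpansive and fixes $C_i$ pointwise, this implies
$$\big|\,\|x-z\|-\|y-z\|\,\big|\le6m\eta\quad\text{for all }z\in\textstyle\bigcup_iC_i.\tag{16}$$
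We also note that, for $K\ge1$,
$$\delta\le K\eta\quad\Longrightarrow\quad\delta\le3mK^2\varepsilon.\tag{17}$$
This is clear if $\delta\le\varepsilon$, and otherwise follows from $\eta^2\le3m\varepsilon\delta$.

(i) Take $x=x_*$, so that $\varepsilon=\eta=0$. By (15), every $R_i$ interchanges $x_*$ and $y$. All shadows thus equal $(x_*+y)/2$, which therefore belongs to $C$. If $r$ is odd, then $x_*=R_{w_0}x_*=y$.

If $x_0\in Y$, then $x_*\in Y$, because $Y$ is weakly closed, affine and invariant under each $R_i$. The points equidistant from $x_*$ and $y$ form a closed affine subspace, which contains $Y$ by (16). Hence $y=x_*$ in this case too.

(ii) By (15) and induction on $|w|$, the point $R_wx$ lies within $6m|w|\eta$ of $y$ if $|w|$ is odd, and of $x$ if $|w|$ is even. Taking $w\in W$, we obtain
$$2\delta\le\varepsilon+6mr\eta\le7mr\eta.$$
Now (17) gives $\delta\le37m^3r^2\varepsilon$, and $\varepsilon=2\max_n\|x-S_nx\|$.

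(iii) First suppose that $\dim\mathcal H<\infty$ and that $x$ ranges over a bounded subset of $Y$. Choose points $z_0,\dots,z_k\in\bigcup_iC_i$ whose affine hull is $Y$. By (16), each of the numbers
$$2\langle x-y,z_l-z_0\rangle=\big(\|x-z_0\|^2-\|y-z_0\|^2\big)-\big(\|x-z_l\|^2-\|y-z_l\|^2\big)$$
is $O(\eta)$, uniformly in $x$. Since $x-y$ lies in the span of the vectors $z_l-z_0$, we get $\delta=O(\eta)$. Then $\delta=O(\varepsilon)$ by (17).

The sequence $\{x_n\}$ is bounded by (3). Combining regularity with this estimate, or with (ii), we find $\mu\ge1$ such that
$$d(x_n,C)\le\mu\max_k\|x_n-S_kx_n\|\quad\text{for all }n.$$
Each $S_k$ occurs among $S_n,\dots,S_{n+M-1}$, and $Id-S_k$ is nonexpansive. Hence
$$\max_k\|x_n-S_kx_n\|^2\le\Big(\sum_{l=n}^{n+M-1}\|x_l-x_{l+1}\|\Big)^2\le M\big(d(x_n,C)^2-d(x_{n+M},C)^2\big),$$
where the last step uses the Cauchy–Schwarz inequality and (3) with $z=P_Cx_n$. Therefore
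$$d(x_{n+M},C)^2\le\Big(1-\frac1{M\mu^2}\Big)d(x_n,C)^2.$$
By (3), all $x_l$ with $l\ge n$ lie within $d(x_n,C)$ of $P_Cx_n$, and so does their weak limit. Thus $\|x_n-x_*\|\le2d(x_n,C)$. ∎

**Proof of Proposition 3.2.** (i) We adapt the three-line example of [1]. All blocks equal a single word $w$ of odd length. Let the $C_i$ be distinct lines through the origin of $\mathbb R^2$, so that $C=\{0\}$. Then $R_w$ is the reflection in a line, and this line tends to the horizontal axis as all the $C_i$ do. When they are close enough to that axis, a nonzero fixed point of $R_w$ has only nonzero shadows. The last assertion follows from Theorem 3.1, since $f_\alpha$ is periodic for rational $\alpha$.

(ii) Read indices modulo $m$. Every block has the form $a(a+1)\cdots(a+r-1)$. Take vertices $o,o_1,\dots,o_m$. For each $a$, join $o$ to $o_a$ by an edge of colour $a$, and join $o_a$ to $o_{a+r-1}$ by a new path with successive colours $a+1,\dots,a+r-2$. The three edges at $o_a$ have the distinct colours $a-1,a,a+1$. Thus the edges of each colour form a matching.

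Let $\{\mathbf 1_u\}$ be an orthonormal basis indexed by the vertices. Let $C_i$ be spanned by the vectors $\mathbf 1_u+\mathbf 1_{u'}$, where $uu'$ is an edge of colour $i$. Then $R_i$ interchanges $\mathbf 1_u$ and $\mathbf 1_{u'}$ for each such edge, so $\mathbf 1_o\in F$. Every vector of $C_{a+1}$ has equal coordinates at $o$ and $o_{a+1}$. Hence $P_a\mathbf 1_o=(\mathbf 1_o+\mathbf 1_{o_a})/2\notin C_{a+1}$ for every $a$. ∎

**Proof of Theorem 3.3.** Suppose that, for some consistent family, a point $x\in F$ has no shadow in $C$. Translate so that $0\in C$, and set $y_t:=R_tx$ and $z_{ij}:=P_jP_ix$. Every pair $(\xi,\pi)\in\Lambda_j$ satisfies $\pi=P_j\xi$, so the first line of (5) holds by (1). The second line holds because $x\in F$. The sums in the third line are positive, so it holds after scaling. These vectors span a space of dimension at most $|U|+m^2$.

Conversely, given a solution of (5), let $C_j$ be the convex hull of the second entries of $\Lambda_j$. Then $0\in C$, and (1) gives $P_j\xi=\pi$ for all $(\xi,\pi)\in\Lambda_j$. Hence $y_t=R_ty_\varnothing$ and $z_{ij}=P_jP_iy_\varnothing$. The last two lines of (5) now say that $y_\varnothing\in F$ and that none of its shadows lies in $C$. ∎

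**Proof of Theorem 3.4.** Take the diagram of Lemma 4.6 and the control of Lemma 4.7.

(i) and (iii). Consider a consistent family, translated so that $0\in C$, and let $x\in F$. Then $R_wx=x$ for all $w\in Q$. For $a\in V$, put
$$v_a:=R_ax,\qquad\bar v_a:=R_ev_a.$$
The reflections do not increase norms and $R_av_a=x$, so $\|v_a\|=\|x\|$.

Write a word in (13) as $atc$, where $t$ is $ee$, $be$ or $eb$. By (12), $R_tx=x$. Since $R_cR_tv_a=x$, inequality (7) yields
$$\|R_tv_a-v_c\|^2+\|x-v_c\|^2\le\|R_tv_a-R_tx\|^2\le\|x-v_a\|^2.$$
Every ordered pair $(a,c)$ belongs to some $E_b$. Therefore $\|x-v_a\|$ does not depend on $a$, and $R_tv_a=v_c$. Explicitly, $R_e\bar v_a=v_a$, and
$$R_eR_bv_a=R_b\bar v_a=v_c\quad\text{for }(a,c)\in E_b.$$
A second application of (7), now with $K=C_e$, gives
$$\|R_bv_a-\bar v_c\|^2+\|v_c-\bar v_c\|^2\le\|R_bv_a-R_b\bar v_a\|^2\le\|v_a-\bar v_a\|^2.$$
As before, $\|v_a-\bar v_a\|$ does not depend on $a$, and
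$$R_bv_a=\bar v_c,\qquad R_b\bar v_a=v_c\quad\text{for }(a,c)\in E_b.\tag{18}$$

We claim that all the $v_a$ coincide. If the sets are affine subspaces, then $R_b^2=Id$. Applying (18) to $E_b=\{(\mathsf n,\mathsf s),(\mathsf s,a)\}$ gives $v_a=R_b^2v_{\mathsf n}=v_{\mathsf n}$, as claimed.

Suppose instead that (6) has only the zero solution. Put
$$p_a:=\tfrac12(v_a+\bar v_a),\qquad q_a:=\tfrac12(v_a-\bar v_a).$$
Since $p_a=P_ev_a=P_e\bar v_a$, inequality (1) shows that $\langle q_a,\cdot\rangle$ is constant on $C_e$. This set contains $0$ and every $p_c$, so $q_a\perp p_c$ for all $a,c$. In particular, $\|\bar v_a\|=\|x\|$. The $q_a$ have equal norms, and hence so do the $p_a$.

Whenever $\|R_bu\|=\|u\|$, inequality (1) gives, for every $u'$,
$$\langle u-R_bu,\,u'+R_bu'\rangle\le\langle u-R_bu,\,u+R_bu\rangle=0.$$
For $(a,c),(a',c')\in E_b$, take $u'=v_{a'}$ and $u=p_a\pm q_a$. By (18) and orthogonality,
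$$\langle p_a-p_c,p_{a'}+p_{c'}\rangle\pm\langle q_a+q_c,q_{a'}-q_{c'}\rangle\le0.\tag{19}$$
Adding the two inequalities shows that $\{p_a\}$ is a realization, so it is constant by Lemma 4.6(ii). The second term in (19) must then vanish. Thus $\{q_a\}$ is also a realization, and it too is constant. This proves the claim.

Write $v$ for the common value of the $v_a$, and put $\bar v:=R_ev$. By (14) and (18), $x=R_{b_*}v=\bar v$. Hence $R_bx=v$ for all $b\in L$, and $R_ex=v$. Since also $R_ax=v$ for all $a\in V$, every shadow of $x$ equals $(x+v)/2$.

(ii) Take the realization in Lemma 4.6(iii), and enlarge the space by a unit vector $x$ orthogonal to all $v_a$. Define $C_e:=\mathcal H$ and the convex cones
$$\begin{aligned}
C_a&:=\operatorname{cone}\{x+v_a\}&&(a\in V),\\
C_b&:=\operatorname{cone}\big(\{x\}\cup\{v_a+v_c:(a,c)\in E_b\}\big)&&(b\in L,\ b\neq b_*),\\
C_{b_*}&:=\operatorname{cone}\{x,\ x+v_{\mathsf s}\}.
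\end{aligned}$$
By (1), the reflection in a finitely generated cone maps a unit vector $u$ to a unit vector $u'$ provided that $u+u'$ lies in the cone and $\langle u-u',z\rangle\le0$ for every generator $z$.

This shows that $R_a$ interchanges $x$ and $v_a$. Together with (9), it gives $R_bv_a=v_c$ for $b\ne b_*$ and $(a,c)\in E_b$. For $b_*$, the inner products of $v_{\mathsf n}-v_{\mathsf s}$ with the two generators are $0$ and $-2$, and those of $v_{\mathsf s}-x$ are $-1$ and $0$. Since $v_{\mathsf n}+v_{\mathsf s}=0$, we obtain $R_{b_*}v_{\mathsf n}=v_{\mathsf s}$ and $R_{b_*}v_{\mathsf s}=x$. Finally, $R_bx=x$ for every $b\in L$.

Thus every word of $Q$ fixes $x$, and $x\in F$ by Lemma 4.7. Each shadow of $x$ is either $x$ or some $(x+v_a)/2$, so it is nonzero. But $C\subset C_{\mathsf n}\cap C_{\mathsf s}=\{0\}$. ∎

**Proof of Corollary 3.5.** A control of period $\ell$ has at most $\ell$ distinct blocks, so Theorem 3.3 gives one reduction. For the other, by Theorem 3.4 it suffices to reduce semidefinite feasibility to the existence of a nonzero solution of a system (6). We use the standard device of repeated squaring (see [13]).

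By Theorem 1.1, we can choose $N$, polynomial in the input size, such that the system $X\succeq0$, $\operatorname{tr}(A_lX)=\beta_l$, if feasible, has a solution $X_0$ with $\operatorname{tr}X_0\le2^{2^N}$. Consider the homogeneous system
$$X\succeq0,\qquad\operatorname{tr}(A_lX)=\beta_l\theta_N,\qquad\operatorname{tr}X\le\tau,\qquad2\theta_0=\tau,$$
$$0\le\theta_j\le\tau\quad(0\le j\le N),\qquad\begin{pmatrix}\theta_{j+1}&\theta_j\\\theta_j&\tau\end{pmatrix}\succeq0\quad(0\le j<N).$$
It takes the form (6) when $X$, the $2\times2$ matrices and the slack variables are placed along the diagonal of one matrix.

A nonzero solution has $\tau>0$. Then all $\theta_j$ are positive, and $X/\theta_N$ solves the original system. Conversely, $X_0$ yields the nonzero solution $\tau=1$, $\theta_j=2^{-2^j}$, $X=\theta_NX_0$. ∎
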